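\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\bs}{\bar s}
\newcommand{\bk}{\bar\kappa}

\title{Rank-Guided Shrinkage and the Exact Value of External Marginal Guidance in Sparse Regression with Independent Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal association scores from an independent study can be used to guide shrinkage in sparse regression. We determine how far they can reduce the estimation error, and we give a prior that achieves this reduction. We assume independent standard Gaussian predictors, Gaussian noise, a bounded signal-to-noise ratio, and $s+\log n$ at most a small multiple of the sample size $n$. Here $s$ counts the predictors active in either study. The dimension $p$ is unrestricted.

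The prior is a horseshoe whose $j$th scale decays as $r_j^{-(1+a)}$, where $r_j$ is the rank of the $j$th absolute external score. For every pair of coefficient vectors, its posterior matches a lower bound for all estimators that see the signed external scores and know the coefficients up to relabelling. The match holds up to a factor in the sample sizes that tends to one as $a\downarrow0$, a factor $1+\varepsilon$ in the squared error, and an additive term $O((s+\log n)/n)$. To the same accuracy, a misleading ranking costs nothing.

When the studies share their coefficients and noise variance, a ranked list from $m$ external subjects is worth at least $(1-R^2)m$ complete observations, where $R^2$ is the proportion of variance explained. The minimax squared radius over $\|\beta_0\|^2\le B$ is then asymptotic to the root $x$ of
\[
n\log(1+x/\sigma_0^2)+\frac{mx}{\sigma_0^2+B}=2s\log(p/s),
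\]
capped at $B$, provided that $s\to\infty$ and this value is of larger order than $(s+\log n)/n$.
\end{abstract}

\section{Introduction}

A genomic regression often has far more predictors than subjects, while a larger study of the same trait, or of a related one, has already been published. The individual records of that study are seldom available. What is available is one marginal statistic per predictor, and sometimes only a ranked list. An analyst needs to know how much this information is worth, how to use it, and what is lost if it is wrong.

Sure independence screening discards the predictors with small marginal scores \citep{FanLv}. Other methods keep all predictors and adjust their penalties. Examples are uniLasso, which has a version for external univariate scores \citep[Section 12]{CHT}, and co-data regularization \citep{vdWiel}. \citet{StokellShah} adapt to a possibly unreliable ordering by selecting among nested fits, and \citet{BMS} study side information for sparse normal means. \citet{LiCaiLi} obtain rates for regression from summary statistics and a reference panel.

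\citet{Das} proposed Bayesian univariate-guided sparse regression (BUGS), in which marginal scores modulate the variances of a regularized horseshoe prior. That paper argues, mainly from experiments, that soft guidance improves on both screening and unguided shrinkage. Its contraction theory concerns fixed or independently constructed guidance, and it leaves two gaps. First, its design condition forces $p=O(n)$; the case $p/n\to\infty$ is posed there as an open problem. Second, the squared rate $s\log p/n$ for the full posterior is the same whether the guidance is perfect or useless. A faster rate is obtained only by assuming that a screen has already found a small superset of the support.

We address both gaps for independent Gaussian designs, with a modified prior in which the guidance multiplier is a fixed power of the rank. The assumptions are a bounded signal-to-noise ratio, $s+\log n\le c_0n$ for a small constant $c_0$, and guidance independent of the likelihood sample. There is no condition on $p$. The results are as follows.
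\begin{enumerate}
\item For every ranking, the posterior error is at most the energy of an explicit set of \emph{hidden} coefficients (Theorem~\ref{thm:any}). No ranking makes this bound worse than the best unguided error.
\item When the ranking comes from a sparse external regression, the bound is optimal at each pair of coefficient vectors (Theorems~\ref{thm:ext} and~\ref{thm:lower}). The competitor may use the signs and sizes of the external scores, and may know both coefficient vectors up to relabelling.
\item When the two studies have the same parameters, we obtain the exchange rate between marginal scores and complete observations, and the exact minimax radius (Corollary~\ref{cor:exchange} and Theorem~\ref{thm:minimax}).
\item Hard screening can lose a factor of order $\log(p/s)$, even with the best budget (Proposition~\ref{prop:hard}).
\end{enumerate}
The bounds in the first three items hold up to the three slack terms described in the abstract.

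The closest sharp results have no external sample. \citet{SuCandes} found the minimax squared radius $2\sigma_0^2s\log(p/s)/n$ when $s/p\to0$ and $s\log p=o(n)$. Beyond that range, \citet{Verzelen} showed that the risk grows exponentially in $s\log(p/s)/n$, without the sharp constant. \citet{RXZ} proved an all-or-nothing transition for binary signals, with $s=o(\sqrt p)$ and a large signal-to-noise ratio. \citet{LBM} treated known discrete priors at nearly linear sparsity. For unguided shrinkage priors, see \citet{SongLiang} for rates, and \citet{Song} and \citet{Wakayama} for sharp constants. Our bounds include the external sample, hold for each coefficient vector, and cover $n\asymp s\log(p/s)$. They also cover $n\ll s\log(p/s)$, where the target sample alone cannot locate the signals.

\section{Rank-Guided Global--Local Shrinkage Prior}

\subsection{Model Setup}
The target sample and the independent external sample follow
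\begin{equation}\label{eq:model}
y=X\beta_0+\sigma_0\xi\in\mathbb R^n,\qquad
\tilde y=\tilde X\gamma+\sigma_1\tilde\xi\in\mathbb R^m,
\end{equation}
with $\beta_0,\gamma\in\mathbb R^p$ and $\sigma_0,\sigma_1>0$. The goal is to estimate $\beta_0$. The vectors $\beta_0$ and $\gamma$ need not agree in size, sign or support. We write $\|\cdot\|$ for the Euclidean norm and $\log_+u=\max(\log u,0)$.

\subsection{Guidance Statistics}
The external marginal scores and their noncentralities are
\[
T=\frac{\tilde X^\top\tilde y}{\|\tilde y\|},\qquad
\mu=\frac{\sqrt m\,\gamma}{v},\qquad v^2=\sigma_1^2+\|\gamma\|^2 .
\]
A \emph{ranking} is a permutation $r=(r_1,\dots,r_p)$ of $1,\dots,p$. The \emph{external ranking} orders the predictors by decreasing $|T_j|$, so the largest score has rank one. When $m=0$, we put $\mu=0$ and use any fixed ranking.

\subsection{Prior hierarchy and interpretation}
Fix $a\in(0,1]$ and $a_\sigma,b_\sigma>0$. We combine the likelihood $y\sim N_n(X\beta,\sigma^2I_n)$ with the prior
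\begin{equation}\label{eq:prior}
\begin{gathered}
\beta_j\mid\lambda_j,\kappa\ \overset{\rm ind}{\sim}\ N\Bigl(0,\frac{\tau_j^2\lambda_j^2}{n}\Bigr),\qquad
\tau_j=\min\Bigl\{1,\Bigl(\frac{\kappa}{r_j}\Bigr)^{1+a}\Bigr\},\\
\lambda_j\sim C^+(0,1),\qquad \kappa\sim{\rm Exp}(1),\qquad \sigma^2\sim{\rm IG}(a_\sigma,b_\sigma).
\end{gathered}
\end{equation}
The variables in the second line are independent. We denote the posterior by $\Pi(\cdot\mid X,y,r)$.

The parameter $\kappa$ acts as an effective model size. When $\kappa\approx s$, releasing a predictor of rank $r$ from shrinkage costs about $(1+a)\log_+(r/s)$ in log prior probability. This is small near the top of the list. At the bottom it is only $1+a$ times the unguided cost $\log(p/s)$. The prior uses no knowledge of $s$, $m$, the noise variances or the quality of the ranking.

\subsection{Relation to earlier guided priors}
BUGS builds its variances from $\tau^2\lambda_j^2\exp(\eta z_j)$, where $z_j$ is a clipped, standardized log score and $\eta$ is learned. Apart from the cap on $\tau_j$, prior \eqref{eq:prior} takes $z_j=-\log r_j$ and fixes $\eta=2(1+a)$. It also has a lighter-tailed global scale, omits the slab, and does not scale $\beta$ by $\sigma$. The local scales are those of the horseshoe \citep{CPS}. Charging about $\log r$ for the $r$th item of a list is the idea behind the universal integer codes of \citet{Elias} and \citet{Rissanen}.

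\section{Theoretical Properties}

We use the following assumptions. All proofs are in the Supplementary Material.
\begin{itemize}
\item[(A1)] Design and noise: the entries of $X$ and $\xi$ are independent $N(0,1)$ variables.
\item[(A2)] Signal: $\|\beta_0\|^2\le B$, and $\beta_0$ vanishes outside a set $S$ of size $s\ge1$.
\item[(A3)] Sample size: $\bs:=s+\log n\le c_0n$.
\item[(A4)] External sample: the entries of $\tilde X$ and $\tilde\xi$ are independent $N(0,1)$ variables, independent of $(X,\xi)$. Also $\|\gamma\|^2\le B$, and $\gamma$ vanishes outside $S$.
\end{itemize}
Under (A4), the set $S$ contains both supports. Put $L=\log(p/s)$. The small constant $c_0>0$ and the constants $c,C$ may depend on $B,\sigma_0,\sigma_1,a,a_\sigma,b_\sigma$ and on the numbers $t,\varepsilon$ in each statement. They do not depend on $n,m,p,s$, the coefficient vectors or the ranking.

\subsection{Hidden coefficients}
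For $U\subseteq S$, let
\[
x(U)=\sum_{j\in U}\beta_{0j}^2,\qquad f(x)=\frac n2\log\Bigl(1+\frac{x}{\sigma_0^2}\Bigr),\qquad f_U=f(x(U)).
\]
Given costs $\ell\in\mathbb R^S$, write $\ell(W)=\sum_{j\in W}\ell_j$. A subset $U$ of the support of $\beta_0$ is \emph{hidden at costs $\ell$} if
\begin{equation}\label{eq:hidden}
f_U-f_{U\setminus W}\le\ell(W)\qquad\text{for every }W\subseteq U.
\end{equation}
Let $\cE(\ell)$ be the largest value of $x(U)$ over hidden sets. It is nondecreasing in $\ell$. Taking $W$ to be a singleton shows that each member of a hidden set has positive cost, so $\cE(\ell)=\cE(\ell_+)$.

Our benchmark is $\cE_{n,m}(t):=\cE(\ell)$ with $\ell_j=tL-\mu_j^2/2$. For these costs, \eqref{eq:hidden} reads
\begin{equation}\label{eq:hidden2}
n\log\frac{\sigma_0^2+x(U)}{\sigma_0^2+x(U\setminus W)}+\sum_{j\in W}\mu_j^2\le 2t\,|W|\log(p/s)\qquad\text{for every }W\subseteq U.
\end{equation}
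At $t=1$, this says that the two samples together carry too little information to locate any part of $U$. Subset conditions of this kind come from multiple-access channels, and were used for support recovery by \citet{JKR} and \citet{ScarlettCevher}. Changing $1$ to $t$ in \eqref{eq:hidden2} is the same as dividing both sample sizes by $t$.

\subsection{Posterior contraction and optimality at each parameter}
We first allow the ranking to be arbitrary. It may even be chosen adversarially with knowledge of $\beta_0$.

\begin{theorem}[Contraction under any ranking]\label{thm:any}
Fix $t>1+a$ and $\varepsilon\in(0,1)$, and assume (A1)--(A3). For any fixed ranking $r$, put $\ell_j=t\log_+(r_j/s)$. Then
\[
\E\,\Pi\Bigl(\|\beta-\beta_0\|^2>(1+\varepsilon)\cE(\ell)+\frac{C\bs}{n}\Bigm|X,y,r\Bigr)\le Ce^{-\bs}.
\]
Moreover, $\cE(\ell)\le\cE_{n,0}(t)$.
\end{theorem}

By conditioning, the theorem applies to any random ranking independent of $(X,y)$. Taking $W=U$ in \eqref{eq:hidden} gives the simpler bound
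\[
\cE(\ell)\le\sigma_0^2\Bigl[\exp\Bigl\{\frac{2t}{n}\sum_{j\in S}\log_+(r_j/s)\Bigr\}-1\Bigr].
\]
Thus the ranks of the signals take the place of the dimension.

\begin{theorem}[Contraction under external guidance]\label{thm:ext}
Fix $t>1+a$ and $\varepsilon\in(0,1)$, and assume (A1)--(A4). If $r$ is the external ranking, then
\[
\E\,\Pi\Bigl(\|\beta-\beta_0\|^2>(1+\varepsilon)\cE_{n,m}(t)+\frac{C\bs}{n}\Bigm|X,y,r\Bigr)\le Ce^{-\bs}.
\]
\end{theorem}

The next result shows that much more information about the external scores and the coefficients would not help.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix $t,\varepsilon\in(0,1)$. Assume (A1), (A2), (A4) and $\bs\le n$. Generate the data from $(\beta_0^\pi,\gamma^\pi)$, obtained by applying one uniformly random permutation $\pi$ to the coordinates of both vectors. Let $\hat\beta$ be any possibly randomized function of $(X,y,\tilde y,\tilde X^\top\tilde y)$. It may depend on $\beta_0,\gamma,\sigma_0,\sigma_1$, but it is not told $\pi$. Then
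\[
P\Bigl(\|\hat\beta-\beta_0^\pi\|^2<(1-\varepsilon)\cE_{n,m}(t)-\frac{C\bs}{n}\Bigr)\le Ce^{-\bs/2}.
\]
\end{theorem}

If an estimator is equivariant under relabelling of the predictors, this bound holds at $(\beta_0,\gamma)$ itself. For $m\ge1$, a draw from our posterior is such an estimator. Its error is therefore bounded on both sides by the same benchmark. The function $t\mapsto\cE_{n,m}(t)$ has jumps, which correspond to all-or-nothing transitions. For this reason we compare procedures with a small slack in the sample sizes.

\subsection{The value of the external sample}
We now compare a ranked list with individual records.

\begin{corollary}[Exchange rate]\label{cor:exchange}
Fix $\varepsilon\in(0,1)$, and assume (A1)--(A4) with $\gamma=\beta_0$ and $\sigma_1=\sigma_0$. Put
\[
R^2=\frac{\|\beta_0\|^2}{\sigma_0^2+\|\beta_0\|^2},\qquad
n'=\Bigl\lfloor\frac{n+(1-R^2)m}{1+2a}\Bigr\rfloor,\qquad e_0=\cE_{n,m}(1+3a/2).
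\]
A draw from the externally guided posterior has squared error at most $(1+\varepsilon)e_0+C\bs/n$. Every equivariant estimator based on $n'$ complete observations has squared error at least $(1-\varepsilon)e_0-C\bs/n$. Each statement holds with probability at least $1-Ce^{-\bs/2}$.
\end{corollary}

\begin{theorem}[Exact minimax radius]\label{thm:minimax}
Assume (A1) and (A4) with $\gamma=\beta_0$ and $\sigma_1=\sigma_0$, where $B$ and $\sigma_0$ are fixed. Let $\Theta$ be the set of $s$-sparse vectors with $\|\beta_0\|^2\le B$, and put
\begin{equation}\label{eq:estar}
e_*=\max\Bigl\{x\in[0,B]:\ n\log\Bigl(1+\frac x{\sigma_0^2}\Bigr)+\frac{mx}{\sigma_0^2+B}\le2s\log(p/s)\Bigr\}.
\end{equation}
Suppose that $s\to\infty$ and $ne_*/\bs\to\infty$. Then, for every $\varepsilon\in(0,1)$,
\[
\inf_{\hat\beta}\sup_{\beta_0\in\Theta}P\bigl(\|\hat\beta-\beta_0\|^2\ge(1-\varepsilon)e_*\bigr)\to1,
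\]
where $\hat\beta$ ranges over all estimators based on $(X,y,\tilde y,\tilde X^\top\tilde y)$. For any fixed $0<a<\varepsilon\sigma_0^2/(\sigma_0^2+B)$, the externally guided posterior satisfies
\[
\sup_{\beta_0\in\Theta}\E\,\Pi\bigl(\|\beta-\beta_0\|^2>(1+\varepsilon)e_*\bigm|X,y,r\bigr)\to0.
\]
\end{theorem}

The condition $ne_*/\bs\to\infty$ holds, for example, if $\log n\le s=o(n)$ and $1+m/n=o(\log(p/s))$. This follows from $e_*\ge\min\{B,2\sigma_0^2sL/(n+m)\}$. Formula \eqref{eq:estar} has three direct consequences.
\begin{itemize}
\item If $e_*\to0$, then
\[
e_*\sim\frac{2\sigma_0^2s\log(p/s)}{n+(1-R_B^2)m},\qquad R_B^2=\frac{B}{\sigma_0^2+B}.
\]
The exchange rate in Corollary~\ref{cor:exchange} is therefore exact in the minimax sense.
\item If $m=0$, then $e_*=\min\{B,\sigma_0^2((p/s)^{2s/n}-1)\}$. On a bounded ball, this extends the constant of \citet{SuCandes} to $n\asymp s\log(p/s)$.
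\item Since $x/(\sigma_0^2+B)\le\log(1+x/\sigma_0^2)$ on $[0,B]$, setting aside part of one sample to compute independent guidance never lowers the minimax radius.
\end{itemize}

\subsection{Comparison with hard screening}
A \emph{hard-screening estimator with budget $k$} depends only on $(X,y)$ and the unordered set $\{j:r_j\le k\}$, and it vanishes outside that set. The budget is nonrandom. Both the budget and the estimator may depend on the unlabelled coefficient values.

\begin{proposition}[Cost of hard screening]\label{prop:hard}
Assume (A1) and (A4) with $\sigma_0=\sigma_1=1$. Let $L\to\infty$, $s\ge\log n$, $sL=o(n)$ and $m\ge10sL$. Take $(\beta_{01},\gamma_1)=(1,0)$ and $(\beta_{0j},\gamma_j)=(\sqrt{L/n},s^{-1/2})$ for $2\le j\le s$. Set all other entries to zero and relabel uniformly at random.

A draw from the externally guided posterior has squared error at most $Cs/n$ with probability tending to one. Every hard-screening estimator has squared error at least $sL/(4n)$ with probability at least $1/2-o(1)$.
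\end{proposition}

\section{Discussion}

In this model, the first-order value of independent marginal scores lies in locating the signals. Their ranks are enough for that purpose, and a zero-centred prior can extract the full value by changing only its variances. The strength of the guidance need not be learned, because one power law serves both informative and misleading rankings. These findings support the case for soft guidance made by \citet{Das}.

The theorems concern prior \eqref{eq:prior} with independent guidance. They do not cover the default same-sample BUGS procedure. The sharp constants use the independence of the Gaussian columns, and we do not treat correlated predictors. The constant in the term $C\bs/n$ deteriorates as $a\downarrow0$, and we identify the leading constant only where that term is negligible. Finally, the usual Gibbs and slice updates apply to \eqref{eq:prior}, but we prove nothing about their mixing time.

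\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminary bounds}

\subsection*{The prior}
Write $\theta=\sqrt n\beta$, $\theta_0=\sqrt n\beta_0$ and $h=\beta-\beta_0$. Given $\kappa$, the $\theta_j$ are independent horseshoe variables with scales $\tau_j\le1$. Theorem 1 of \citet{CPS} bounds the unit-scale density between $(K_0/2)\log(1+4/u^2)$ and $K_0\log(1+2/u^2)$, where $K_0=(2\pi^3)^{-1/2}$. Hence the density $g_\tau$ at scale $\tau\le1$ satisfies
\begin{equation}\label{eq:hs}
\frac{c\tau}{1+u^2}\le g_\tau(u)\le\frac{C\tau}{u^2},\qquad
\int\min(u^2,1)g_\tau(u)\,du\le C\tau,\qquad
\int_{-1}^1g_\tau\ge e^{-C\tau}.
\end{equation}
For the last bound, the integral is at least $1-C\tau$ and also at least $\int_{-1}^1g_1>0$. Comparison with an integral gives
\begin{equation}\label{eq:sum}
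\sum_{i\ge1}\min\{1,(k/i)^{1+b}\}\le k(1+1/b)\qquad(k,b>0).
\end{equation}

Put $\bk=\max(\kappa,s)$ and $F=\{j\notin S:|\theta_j|>1\}$. We measure the complexity of the null coordinates by
\[
N=\bk+\sum_{j\in F}\{1+\log_+(r_j/\bk)\}+\sum_{j\notin S\cup F}\theta_j^2 .
\]

\begin{lemma}\label{lem:prior}
There is $c_a>0$ such that $\E_\Pi(e^{c_aN}\mid\kappa)\le e^{\bk/2}$. Also,
\begin{equation}\label{eq:kappa}
\int_0^\infty(\bk/s)^{2s}e^{\bk/2}e^{-\kappa}\,d\kappa\le e^{Cs}.
\end{equation}
For each $N_0\ge1$ there is a nonrandom family $\mathcal F$ of at most $e^{4N_0}$ subsets of $S^c$, each of size at most $N_0$, such that $N\le N_0$ implies $F\in\mathcal F$.
\end{lemma}

\begin{proof}
By \eqref{eq:hs}, coordinate $j\notin S$ contributes to $\E_\Pi(e^{aN/2}\mid\kappa)$ a factor at most
\[
1+C\tau_j\max(1,r_j/\bk)^{a/2}\le1+C\min\{1,(\bk/r_j)^{1+a/2}\}.
\]
By \eqref{eq:sum}, this expectation is at most $e^{C\bk}$. Jensen's inequality gives the first claim for small $c_a$. Bound \eqref{eq:kappa} follows from $(\bk/s)^{2s}\le64^se^{\bk/4}$ and $\bk\le\kappa+s$.

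Let $\mathcal F$ consist of the sets $F\subseteq S^c$ with $|F|+\sum_{j\in F}\log_+(r_j/N_0)\le N_0$. If $N\le N_0$, then $\bk\le N_0$, so $F\in\mathcal F$. By \eqref{eq:sum},
\[
|\mathcal F|\le e^{2N_0}\prod_j\bigl[1+\min\{1,(N_0/r_j)^2\}\bigr]\le e^{4N_0}.\qedhere
\]
\end{proof}

\subsection*{The likelihood}
Call a matrix $Z$ with $n$ rows \emph{$k$-regular} if $\|Z^\top Z/n-I\|_{\rm op}\le C_0\sqrt{k/n}$. For a suitable absolute constant $C_0\ge1$, a standard Gaussian $n\times d$ matrix with $d\le k\le n$ is $k$-regular with probability at least $1-2e^{-k}$ \citep[Theorem 4.6.1]{Vershynin}. We use only values of $k$ with $C_0\sqrt{k/n}\le1/2$.

Let $\phi_w$ be the $N_n(0,wI_n)$ density, and put
\[
M(z)=\sup_{w>0}\phi_w(z)=\Bigl(\frac{2\pi e\|z\|^2}{n}\Bigr)^{-n/2},\qquad
\mathcal R(\beta)=\frac{\int\phi_{\sigma^2}(y-X\beta)\,\Pi(d\sigma^2)}{M(\sigma_0\xi)}.
\]
The posterior of $(\beta,\kappa)$ is proportional to $\mathcal R(\beta)\,\Pi(d\beta,d\kappa)$.

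\begin{lemma}\label{lem:lik}
Fix $\beta$.
\begin{enumerate}
\item[(i)] Let $J\supseteq S$ and $\varphi=f(\|h_J\|^2)$. Then
\[
\E\bigl[\mathcal R(\beta)\,\mathbf 1\{[\xi,X_J]\text{ is $k$-regular}\}\bigr]\le\exp(-\varphi+C\sqrt{k\varphi}).
\]
\item[(ii)] Let $0<\|h\|\le C$ and $\varphi=f(\|h\|^2)$. If $[\xi,Xh/\|h\|]$ is $k$-regular, then
\[
\mathcal R(\beta)\ge cn^{-1/2}\exp(-\varphi-C\sqrt{k\varphi}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $[\xi,Xb/\|b\|]$ is $k$-regular for some $b\ne0$. Write $I+D$ for its normalized Gram matrix and $u=\|b\|/\sigma_0$. The ratio
\[
\varrho=\frac{\|\sigma_0\xi-Xb\|^2}{(1+u^2)\|\sigma_0\xi\|^2}
=1+\frac{u^2(D_{22}-D_{11})-2uD_{12}}{(1+u^2)(1+D_{11})}
\]
lies in $[1/3,3]$. Since $u^2/(1+u^2)\le\log(1+u^2)$, we get $|\log\varrho|\le C\sqrt{(k/n)\log(1+u^2)}$. Therefore
\begin{equation}\label{eq:gram}
\Bigl|\log\frac{M(\sigma_0\xi-Xb)}{M(\sigma_0\xi)}+f(\|b\|^2)\Bigr|\le C\sqrt{kf(\|b\|^2)}.
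\end{equation}
This also holds trivially for $b=0$.

For (i), put $z=\sigma_0\xi-X_Jh_J$. Then $y-X\beta=z-X_{J^c}\beta_{J^c}$, and Gaussian convolution gives
\[
\E[\phi_{\sigma^2}(y-X\beta)\mid\xi,X_J]=\phi_{\sigma^2+\|\beta_{J^c}\|^2}(z)\le M(z).
\]
Regularity of $[\xi,X_J]$ implies that of $[\xi,Xb/\|b\|]$ for every nonzero $b$ supported on $J$. So \eqref{eq:gram} applies with $b=h_J$.

For (ii), $\hat w=\|y-X\beta\|^2/n$ lies in a fixed compact subset of $(0,\infty)$. For $\sigma^2\in[\hat w,\hat w(1+n^{-1/2})]$ we have $\phi_{\sigma^2}(y-X\beta)\ge e^{-1/2}M(y-X\beta)$. This interval has prior mass at least $cn^{-1/2}$. Now apply \eqref{eq:gram} with $b=h$.
\end{proof}

The map $u\mapsto\sqrt{\log(1+u^2)}$ is $1$-Lipschitz on $[0,\infty)$. Hence
\begin{equation}\label{eq:lip}
\sqrt{f((u+w)^2)}\le\sqrt{f(u^2)}+C\sqrt n\,w\qquad(u,w\ge0).
\end{equation}

\subsection*{The external scores}
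Let $m\ge1$ and $\chi=\|\tilde y\|/(v\sqrt m)$. Conditioning each row of $\tilde X$ on its response gives
\begin{equation}\label{eq:T}
T\mid\tilde y\ \sim\ N_p\bigl(\chi\mu,\ I-\gamma\gamma^\top/v^2\bigr).
\end{equation}
In particular, the scores outside $S$ are independent standard normal variables. Now $\|\mu\|^2\le m$, and $\sqrt m\chi$ is the norm of a standard Gaussian vector in $\mathbb R^m$. Gaussian concentration therefore gives, with probability at least $1-Ce^{-\bs}$,
\begin{equation}\label{eq:Tclose}
\|T_S-\mu_S\|\le\sqrt m\,|\chi-1|+\|T_S-\chi\mu_S\|\le C\sqrt{\bs}.
\end{equation}
The same holds if the covariance in \eqref{eq:T} is replaced by $I$.

\section{Proofs of Theorems \ref{thm:any} and \ref{thm:ext}}

Both theorems follow from the next proposition, in which the constants may also depend on $K$.

\begin{proposition}\label{prop:main}
Fix $t>1+a$, $\varepsilon\in(0,1)$ and $K\ge0$, and assume (A1)--(A3). Let $r$ be a fixed ranking, and let $\ell\in[0,\infty)^S$ satisfy
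\begin{equation}\label{eq:costs}
\sum_{j\in S}\{t\log_+(r_j/s)-\ell_j\}_+\le K\bs .
\end{equation}
Then $\E\,\Pi(\|h\|^2>(1+\varepsilon)\cE(\ell)+C\bs/n\mid X,y,r)\le Ce^{-\bs}$.
\end{proposition}

\begin{proof}
Put
\[
\omega_j=(1+a)\log_+(r_j/s),\qquad \alpha=1-\frac{1+a}{t}>0,\qquad
H=\sum_{j\in S}\{\omega_j+\log(1+\theta_{0j}^2)\}.
\]
The quantity $H$ may be very large. It will cancel between the numerator and the denominator of the posterior.

\medskip\noindent\textbf{Step 1: a deterministic inequality.}
Let $U^*$ minimize $f_U-\ell(U)$ over $U\subseteq S$, and write $x^*=x(U^*)$ and $f^*=f(x^*)$. Comparing $U^*$ with $U^*\setminus W$ shows that its intersection with the support of $\beta_0$ is hidden. Thus $x^*\le\cE(\ell)$. Also $f^*\le Cn$ by (A2). Define
\[
\Xi=\max_{V\subseteq U^*}\{\omega(V)-f_V\},\qquad \Delta=\bs+\sqrt{\bs f^*}.
\]
We claim that, for every $U\subseteq S$ and every $\psi\ge f_U$,
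\begin{equation}\label{eq:key}
\omega(U)-\psi\le\Xi+K\bs-\alpha(\psi-f^*)_+ .
\end{equation}
Put $V=U\cap U^*$ and $W=U\setminus U^*$. Minimality of $U^*$ and concavity of $f$ give
\[
\ell(W)\le f_{U^*\cup W}-f_{U^*}\le f_U-f_V\le\psi-f_V .
\]
By \eqref{eq:costs}, $\omega(W)\le(1-\alpha)(\psi-f_V)+K\bs$. Hence
\[
\omega(U)-\psi\le\{\omega(V)-f_V\}+K\bs-\alpha(\psi-f_V).
\]
Since $f_V\le\min(\psi,f^*)$, this proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 2: the denominator.}
Let $V$ attain $\Xi$. Let $\mathcal B$ be the set on which
\[
s\le\kappa\le s+1,\quad |\theta_j|\le1\ (j\in V),\quad |\theta_j-\theta_{0j}|\le1\ (j\in S\setminus V),\quad \|\theta_{S^c}\|^2\le C's.
\]
For such $\kappa$ we have $\tau_j\ge e^{-\omega_j}$, and $\sum_j\tau_j\le Cs$ by \eqref{eq:sum}. By \eqref{eq:hs}, all coordinates outside $S$ lie in $[-1,1]$ with probability at least $e^{-Cs}$. Conditionally on that event, the mean of $\|\theta_{S^c}\|^2$ is at most $Cs$. For large $C'$, Markov's inequality and the lower bounds in \eqref{eq:hs} then give
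\[
\Pi(\mathcal B)\ge\exp\{-H+\omega(V)-Cs\}.
\]

On $\mathcal B$ we have $\|h\|\le\sqrt{x(V)}+C\sqrt{s/n}$, so $\sqrt{f(\|h\|^2)}\le\sqrt{f_V}+C\sqrt s$ by \eqref{eq:lip}. For each fixed $h\ne0$, the matrix $[\xi,Xh/\|h\|]$ is $\bs$-regular with probability at least $1-2e^{-\bs}$. By Fubini's theorem and Markov's inequality, with probability at least $1-4e^{-\bs}$ this holds on at least half of the prior mass of $\mathcal B$. On that event, Lemma~\ref{lem:lik}(ii) and $f_V\le f^*$ give
\begin{equation}\label{eq:den}
\int\mathcal R\,d\Pi\ge\exp(-H+\Xi-C\Delta).
\end{equation}

\medskip\noindent\textbf{Step 3: a bound for numerators.}
Fix $\kappa$ and $U\subseteq S$, and consider the region where $\{j\in S:|\theta_j|\le1\}=U$. Put $u_j=\theta_j-\theta_{0j}$. We have
\[
1+\theta_{0j}^2\le2(1+\theta_j^2)(1+u_j^2),\qquad \tau_j\le(\bk/s)^2e^{-\omega_j}.
\]
For $j\in S\setminus U$, these bounds and \eqref{eq:hs} give
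\[
g_{\tau_j}(\theta_j)\le C(\bk/s)^2\,\frac{e^{-\omega_j}(1+u_j^2)^2}{1+\theta_{0j}^2}\cdot\frac1{\pi(1+u_j^2)}.
\]
For $j\in U$ we have $1\le4(1+u_j^2)^2/(1+\theta_{0j}^2)$. Multiply these bounds and use the inequality of arithmetic and geometric means. On the region in question,
\begin{equation}\label{eq:dom}
\Pi(d\theta_S\mid\kappa)\le C^s(\bk/s)^{2s}e^{-H+\omega(U)}\Bigl(1+\frac{n\|h_S\|^2}{s}\Bigr)^{2s}\nu_{U,\kappa}(d\theta_S).
\end{equation}
Here $\nu_{U,\kappa}$ is a probability measure. It is the product of the horseshoe laws on $U$ and of Cauchy laws centred at $\theta_{0j}$ on $S\setminus U$.

Now take any $J\supseteq S$ and $k\ge\bs$. Put $\varphi=f(\|h_J\|^2)$ and $z=(\varphi-f^*)_+$. Since $\|h_S\|^2\le\sigma_0^2(2\varphi/n)e^{2\varphi/n}$ and $\log(1+u)\le\sqrt u$,
\[
2s\log(1+n\|h_S\|^2/s)\le C\sqrt{s\varphi}+4s\varphi/n.
\]
Also $\sqrt{x(U)}\le\|h_S\|+\sqrt{s/n}$. By \eqref{eq:lip}, we may apply \eqref{eq:key} with $\psi=(\sqrt\varphi+C\sqrt s)^2$. This gives
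\[
\omega(U)-\varphi\le\Xi+C\bs+C\sqrt{s\varphi}-\alpha z.
\]
Next, $\varphi\le f^*+z$ and $f^*\le Cn$. If $c_0\le\alpha/16$, it follows that
\[
C\sqrt{k\varphi}+4s\varphi/n\le C'(k+\sqrt{kf^*})+\alpha z/2 .
\]
Together, the last three displays yield
\begin{equation}\label{eq:point}
e^{\omega(U)}\Bigl(1+\frac{n\|h_S\|^2}{s}\Bigr)^{2s}e^{-\varphi+C\sqrt{k\varphi}}
\le\exp\{\Xi+C'(k+\sqrt{kf^*})-\alpha z/2\}.
\end{equation}
This bound is pointwise in $\beta$, so $J$ may depend on $\beta$.

\medskip\noindent\textbf{Step 4: the null coordinates have small complexity.}
Let $\mathcal G_1$ be the event that $[\xi,X_S]$ is $\bs$-regular. It has probability at least $1-2e^{-\bs}$. Apply Lemma~\ref{lem:lik}(i), \eqref{eq:dom} and \eqref{eq:point} with $J=S$ and $k=\bs$. Use $\mathbf 1\{N>N_0\}\le e^{c_a(N-N_0)}$, and integrate over $\theta_{S^c}$ and $\kappa$ by Lemma~\ref{lem:prior}. Summing over the $2^s$ sets $U$ gives
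\[
\E\Bigl[\mathbf 1_{\mathcal G_1}\int_{N>N_0}\mathcal R\,d\Pi\Bigr]\le\exp(-H+\Xi+C\Delta-c_aN_0).
\]
Take $N_0=C_1\Delta$ with $C_1\ge1$ large. By \eqref{eq:den},
\begin{equation}\label{eq:N}
\E\,\Pi(N>N_0\mid X,y,r)\le Ce^{-\bs}.
\end{equation}

\medskip\noindent\textbf{Step 5: the error.}
Since $\Delta\le C\sqrt{\bs n}$, we may choose $c_0$ so that $C_0\sqrt{5N_0/n}\le1/2$. Let $\mathcal G_2$ be the event that $[\xi,X_{S\cup F}]$ is $5N_0$-regular for every $F\in\mathcal F$. By Lemma~\ref{lem:prior} and a union bound, it has probability at least $1-2e^{-N_0}$.

Repeat the integration of Step 4 on $\{N\le N_0\}$, now with $J=S\cup F$ and $k=5N_0$. For any $z_0>0$,
\[
\E\Bigl[\mathbf 1_{\mathcal G_2}\int_{N\le N_0,\ z>z_0}\mathcal R\,d\Pi\Bigr]
\le\exp\{-H+\Xi+C(N_0+\sqrt{N_0f^*})-\alpha z_0/2\}.
\]
Take $z_0=C_2(N_0+\sqrt{N_0f^*})$ with $C_2$ large. By \eqref{eq:den} and \eqref{eq:N}, the set $\{N\le N_0,\ z\le z_0\}$ has expected posterior probability at least $1-Ce^{-\bs}$.

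On this set, $n\|h_{J^c}\|^2\le N_0$. Therefore
\[
f(\|h\|^2)-f^*\le z_0+\frac{N_0}{2\sigma_0^2}\le C(\Delta+\sqrt{\Delta f^*}).
\]
The right side is at most $Cn$, and $x^*\le B$. Inverting $f$ gives
\[
\|h\|^2\le x^*+\frac Cn(\Delta+\sqrt{\Delta f^*}).
\]
Finally, $f^*\le nx^*/(2\sigma_0^2)$. Young's inequality bounds the right side by $(1+\varepsilon)x^*+C\bs/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Apply Proposition~\ref{prop:main} with $K=0$. The last claim follows from $r_j\le p$ and the monotonicity of $\cE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
The case $m=0$ is covered by Theorem~\ref{thm:any}, so let $m\ge1$. For each integer $i\ge0$, the number of $k\notin S$ with $T_k^2/2\ge L-i$ is binomial with mean at most $se^i$. By Chernoff's bound, it exceeds $8\bs e^i$ with probability at most $\exp(-8\bs e^i)$. Outside an event of probability $Ce^{-\bs}$, none of these exceedances occurs and \eqref{eq:Tclose} holds.

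For $j\in S$, take $i=\lceil(L-T_j^2/2)_+\rceil$. Then $r_j\le s+8\bs e^i$, so
\[
\log_+(r_j/s)\le(L-T_j^2/2)_++\log(23\bs/s).
\]
Also $\mu_j^2\le tT_j^2+\frac{t}{t-1}(T_j-\mu_j)^2$. With $\ell_j=(tL-\mu_j^2/2)_+$, we obtain
\[
\sum_{j\in S}\{t\log_+(r_j/s)-\ell_j\}_+\le ts\log(23\bs/s)+C\|T_S-\mu_S\|^2\le C\bs .
\]
Condition on the external sample and apply Proposition~\ref{prop:main}, noting that $\cE(\ell)=\cE_{n,m}(t)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We place the signals in disjoint blocks, as in the superposition codes of \citet{JosephBarron}. We then bound the overlap of two posterior draws by a first-moment argument under the planted law; see \citet{MNSSZ} for this method in random graphs.

Let $U$ be a hidden set with $x:=x(U)=\cE_{n,m}(t)$. We may assume $x>0$. When $m=0$, omit all terms involving $T$.

\medskip\noindent\textbf{Step 1: reductions.}
The covariance in \eqref{eq:T} is at most $I$ and has determinant $\sigma_1^2/v^2$. So the conditional density of $T$ is at most $v/\sigma_1\le C$ times the $N_p(\chi\mu^\pi,I)$ density. It suffices to prove the theorem under the latter law. We condition on $\tilde y$, whose law does not depend on $\pi$, when forming likelihood ratios.

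Let $d=\lfloor p/s\rfloor$, so that $\log d\ge L-\log2$. Choose disjoint blocks of size $d$, one for each $j\in S$, uniformly at random. Place signal $j$ at a uniform position $i_j$ in its block. This generates a uniform relabelling of $S$.

Reveal the blocks and the positions $i_j$ for $j\notin U$, and subtract the revealed signals from $y$. This can only help the estimator. The unknown parameter is now $i=(i_j)_{j\in U}$, and
\[
y=\sum_{j\in U}\beta_{0j}X_{i_j}+\sigma_0\xi .
\]
Let $b(i)$ be the coefficient vector on the blocks indexed by $U$. Then $\|b(i)\|^2=x$. If $i$ and $i'$ agree exactly on $W$, then $\langle b(i),b(i')\rangle=x(W)$.

\medskip\noindent\textbf{Step 2: two posterior draws are nearly orthogonal.}
Let $Q$ be the law under which $y\sim N_n(0,(\sigma_0^2+x)I_n)$ is independent of $X$, and the scores on these blocks are independent standard normal variables. The likelihood ratio of $i'$ with respect to $Q$ is
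\[
\Lambda(i')=\frac{\phi_{\sigma_0^2}\bigl(y-\sum_{j\in U}\beta_{0j}X_{i'_j}\bigr)}{\phi_{\sigma_0^2+x}(y)}
\prod_{j\in U}\exp\bigl(\chi\mu_jT_{i'_j}-\chi^2\mu_j^2/2\bigr).
\]
The average $Z=d^{-|U|}\sum_{i'}\Lambda(i')$ is the density of the data with respect to $Q$. Hence
\begin{equation}\label{eq:Z}
P(Z<e^{-\bs})=\E_Q[Z\,\mathbf 1\{Z<e^{-\bs}\}]\le e^{-\bs}.
\end{equation}

Write $Z=\sum_{W\subseteq U}Z_W$, where $Z_W$ collects the $i'$ that agree with the true $i$ exactly on $W$. Put $y_W=y-\sum_{j\in W}\beta_{0j}X_{i_j}$. Let $\E_0$ average over the columns and scores at the null positions only. Gaussian convolution and the inequality $uT-u^2/2\le T^2/2$ give
\begin{equation}\label{eq:ZW}
\E_0Z_W\le d^{-|W|}\,\frac{\phi_{\sigma_0^2+x-x(W)}(y_W)}{\phi_{\sigma_0^2+x}(y)}\exp\Bigl(\sum_{j\in W}T_{i_j}^2/2\Bigr).
\end{equation}

Put $I_W=f_U-f_{U\setminus W}$, and note that
\begin{equation}\label{eq:IW}
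I_W\ge\frac{n\,x(W)}{2(\sigma_0^2+x)}.
\end{equation}
The logarithm of the density ratio in \eqref{eq:ZW} equals $I_W+(\|g\|^2-\|g'\|^2)/2$, where
\[
g=\frac{y}{\sqrt{\sigma_0^2+x}},\qquad g'=\frac{y_W}{\sqrt{\sigma_0^2+x-x(W)}}.
\]
These are standard Gaussian vectors with squared correlation $1-x(W)/(\sigma_0^2+x)$. Their sum and difference are independent. Hence $(\|g\|^2-\|g'\|^2)/2$ is distributed as
\[
\sqrt{\frac{x(W)}{\sigma_0^2+x}}\ \langle\zeta,\zeta'\rangle,
\]
where $\zeta,\zeta'$ are independent $N_n(0,I_n)$ vectors. By Bernstein's inequality, $\bs\le n$ and \eqref{eq:IW}, it is at most $C\sqrt{\bs I_W}$ with probability at least $1-e^{-2\bs}$.

Next, $T_{i_j}^2\le\mu_j^2/t+(T_{i_j}-\mu_j)^2/(1-t)$, and \eqref{eq:Tclose} controls the sum of the last terms. By Markov's inequality, $Z_W\le e^{2\bs}\E_0Z_W$ with probability at least $1-e^{-2\bs}$. Take a union bound over the at most $2^s$ sets $W$. With probability at least $1-Ce^{-\bs}$, for all $W\subseteq U$,
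\begin{align*}
\log Z_W&\le I_W+C\sqrt{\bs I_W}-\frac1t\sum_{j\in W}(tL-\mu_j^2/2)+C\bs\\
&\le-\frac{1-t}{2t}\,I_W+C\bs .
\end{align*}
The second line uses that $U$ is hidden.

Combine this with \eqref{eq:Z} and \eqref{eq:IW}, and put $\delta=C_3\bs/n$ with $C_3$ large. With probability at least $1-Ce^{-\bs}$,
\[
\sum_{W:\,x(W)>\delta}Z_W/Z\le e^{-\bs}.
\]
Let $i'$ be a draw from the posterior of $i$. We have shown that
\begin{equation}\label{eq:overlap}
P\bigl(\langle b(i),b(i')\rangle>\delta\bigr)\le Ce^{-\bs}.
\end{equation}
Given the data, $i$ and $i'$ are independent draws from this posterior.

\medskip\noindent\textbf{Step 3: from overlap to estimation error.}
Condition on the data and on any randomization. Let $\hat b$ be the restriction of $\hat\beta$ to the blocks indexed by $U$. Put
\[
\eta=\varepsilon x+\delta,\qquad \mathcal A=\{i:\|\hat b-b(i)\|^2<x-\eta\}.
\]
Let $q$ be the posterior probability of $\mathcal A$, and suppose $q>0$. For $i\in\mathcal A$ we have $2\langle\hat b,b(i)\rangle>\eta+\|\hat b\|^2$. Hence $\hat b\ne0$ and $\langle\hat b/\|\hat b\|,b(i)\rangle>\sqrt\eta$.

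Take $k=\lceil1/\varepsilon\rceil\ge2$. Any $i^1,\dots,i^k\in\mathcal A$ satisfy
\[
\Bigl\|\sum_{l=1}^kb(i^l)\Bigr\|^2>k^2\eta\ge kx+k^2\delta,
\]
so some pair has inner product larger than $\delta$. Apply this to $k$ independent draws from the posterior conditioned on $\mathcal A$. A union bound over pairs gives
\[
q^2\le k^2P\bigl(\langle b(i),b(i')\rangle>\delta\bigm|\text{data}\bigr).
\]
By \eqref{eq:overlap} and Jensen's inequality, $\E q\le Ce^{-\bs/2}$. Since $\|\hat\beta-\beta_0^\pi\|\ge\|\hat b-b(i)\|$, the theorem follows. \qed

\section{Proofs of the remaining results}

\begin{proof}[Proof of Corollary~\ref{cor:exchange}]
The upper bound is Theorem~\ref{thm:ext} with $t=1+3a/2$. For $W\subseteq U$,
\[
\sum_{j\in W}\mu_j^2=(1-R^2)m\,\frac{x(W)}{\sigma_0^2}\ge(1-R^2)m\log\frac{\sigma_0^2+x(U)}{\sigma_0^2+x(U\setminus W)}.
\]
By \eqref{eq:hidden2}, $e_0\le\cE_{n',0}(t')$ with $t'=t/(1+2a)<1$. Apply Theorem~\ref{thm:lower} with sample sizes $(n',0)$. Since $n'\ge\lfloor n/3\rfloor$, we have $(s+\log n')/n'\le C\bs/n$, and the exceptional probability is at most $Ce^{-\bs/2}$.
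\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Since $e_*\le B$, the hypotheses imply $\bs=o(n)$, so (A3) eventually holds. Write
\[
G(x)=2f(x)+\frac{mx}{\sigma_0^2+B},\qquad e(t)=\max\{x\in[0,B]:G(x)\le2tsL\},\qquad A=1+\frac{B}{\sigma_0^2}.
\]
On $[0,B]$ we have $G'(0)/A\le G'\le G'(0)$. Also $G(e(t))=\min\{2tsL,G(B)\}$, so $|G(e(t))-G(e_*)|\le|t-1|G(e_*)$. It follows that
\begin{equation}\label{eq:cont}
|e(t)-e_*|\le A|t-1|e_* .
\end{equation}

For the upper bound, let $\beta_0\in\Theta$ and enlarge its support to a set $S$ of size $s$. Taking $W=U$ in \eqref{eq:hidden2} shows that every hidden set satisfies $G(x(U))\le2tsL$. Thus $\cE_{n,m}(t)\le e(t)$. Choose $t$ with $a<t-1<\varepsilon/A$. Apply \eqref{eq:cont} and Theorem~\ref{thm:ext} with a sufficiently small value of its $\varepsilon$, and use $\bs/n=o(e_*)$.

For the lower bound, fix $t<1$ and put $x=e(t(s-1)/s)$. Let $\beta_0$ have $s-1$ coordinates equal to $\sqrt{x/(s-1)}$, forming a set $U$, and one coordinate equal to $\sqrt{B-x}$. Then $\|\beta_0\|^2=B$. The left side of \eqref{eq:hidden2} is a convex function of $|W|$ that vanishes at zero. At $W=U$ it equals $G(x)\le2t(s-1)L$. So $U$ is hidden, and $\cE_{n,m}(t)\ge x$. Every relabelling of $\beta_0$ lies in $\Theta$. The claim follows from Theorem~\ref{thm:lower} and \eqref{eq:cont}, with $t$ close to one and a sufficiently small value of $\varepsilon$ in that theorem.
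\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We may take $B=2$. For $2\le j\le s$ we have $\mu_j^2>5L$, so at $t=5/2$ none of these coordinates belongs to a hidden set. The set $\{1\}$ is not hidden either, because $f(1)>5L/2$ eventually. Thus $\cE_{n,m}(5/2)=0$, and Theorem~\ref{thm:ext} gives the first claim.

Suppose that $k\le p/2$. The score of signal $1$ is exchangeable with the $p-s$ null scores. This signal is therefore retained with probability at most $k/(p-s+1)\le1/2+o(1)$. If it is discarded, the squared error is at least one.

Suppose that $k>p/2$. Condition on the retained set, on which signals it contains, and on the positions of the other signals. By symmetry, the retained signals are uniformly placed within the retained set. Subtracting the discarded signals from $y$ leaves the experiment of Theorem~\ref{thm:lower} in dimension $k$ with $m=0$. We pad its support to size $s$. The retained signals with $j\ge2$ form a hidden set $U$ at $t=3/4$, because
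\[
f_U-f_{U\setminus W}\le\frac{n\,x(W)}2=\frac{|W|L}2\le\frac34|W|\log(k/s)
\]
for large $L$. The discarded signals contribute their full energy to the error. By Theorem~\ref{thm:lower} with $\varepsilon=1/2$, the squared error is at least
\[
\frac{(s-1)L}{2n}-\frac{Cs}n\ge\frac{sL}{4n}
\]
with probability tending to one.
\end{proof}

\end{document}
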